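# Sharp Worst-Case Approximation Rates for Mixture Expectiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixture quantiles model of Peng, Li and Uryasev writes a quantile function as a constant plus a nonnegative combination of basis quantile functions. Its authors propose extending the construction to expectiles. We determine how well this extension can approximate distributions on $[0,1]$. Fix $1\le q<\infty$ and allow any basis, chosen before the target, of at most $I$ distributions with finite means and at most $K$ modes each. With $n=\min\{K,\log I/\log\log I\}$, the smallest worst-case error has exact order $n^{-1-2/q}$ in the $q$-Wasserstein distance and $n^{-4}$ in the $L_q$ distance between expectile functions. Thus a worst-case 1-Wasserstein error of $\varepsilon$ takes $\exp\{\Theta(\varepsilon^{-1/3}\log(1/\varepsilon))\}$ basis expectiles, whereas $\lceil1/\varepsilon\rceil$ basis quantiles suffice. No basis with a bounded number of modes, even an infinite one, approximates every distribution. Replacing nonnegative weights by second-order cone constraints restores a model of size $O(1/\varepsilon)$.

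## 1 Introduction

A linear model for a distribution is useful when simple constraints guarantee its validity and a moderate number of basis functions gives a good fit. This paper shows that, for expectile functions, nonnegativity constraints cannot deliver both in the worst case, and it finds the exact order of the loss.

The mixture quantiles model of Peng, Li and Uryasev (2023) has both properties. A nonnegative combination of quantile functions is a quantile function, so estimation is a constrained linear regression. Moreover, $I$ step functions approximate every distribution on $[0,1]$ within $1/I$ in the 1-Wasserstein distance. Karvanen (2006) fitted related models by L-moments, and Alvarez and Orestes (2026) develop inference with many components.

In their conclusion, Peng, Li and Uryasev propose extending the framework to CVaR and expectiles. CVaR is linear in the quantile function, so mixing CVaR functions produces the same distributions as mixing quantiles. Expectiles (Newey and Powell, 1987) are not comonotone additive (Emmer, Kratz and Tasche, 2015), and mixing them produces a different family.

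We find the best worst-case accuracy of this family over all bases fixed in advance. For targets on $[0,1]$ and $1\le q<\infty$, the least number $I$ of basis functions that guarantees $q$-Wasserstein error $\varepsilon$ satisfies

$$\log I\asymp \varepsilon^{-q/(q+2)}\log(1/\varepsilon),\qquad \varepsilon\to0 .$$

For the $L_q$ distance between expectile functions, which is the population version of the regression objective, the exponent $q/(q+2)$ is replaced by $1/4$. We also find the exact order of the error that remains when the basis is arbitrarily large but its members have at most $K$ modes.

The lower bounds rest on one inequality: an expectile mixture places probability wherever its components disagree. A gap in the support of the target therefore forces the components to agree there. To approximate a target with many gaps, a single basis distribution must already imitate a fixed fraction of them. The matching upper bound decomposes the target locally into two-point distributions and controls the probability that mixing displaces.

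The closest earlier work concerns individual expectile functions. Newey and Powell (1987) recover a smooth distribution from its expectiles, and Holzmann and Klar (2016) establish the basic properties without smoothness. Bellini et al. (2014) prove Lipschitz continuity in the Wasserstein distance. Schulze Waltrup et al. (2015) compute distributions from fitted expectiles. In approximation theory, de Boor and Daniel (1974) study the restriction to nonnegative spline coefficients, under which the error still decays polynomially. Our problem is nearer in spirit to approximating a curved convex body by a polytope (Bronshtein and Ivanov, 1975), here in infinite dimension. We know of no earlier approximation rates for mixtures of expectile functions.

Section 2 defines the model and gives the mixing inequality. Section 3 states the optimal rates, and Section 4 applies them to estimation. Section 5 gives a small convex model that avoids the obstruction, and Section 6 concludes. All proofs are in the appendices.

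## 2 Mixture Expectiles Model

Let $F=$ distribution function of a random variable $X$ with finite mean $\mu$; $Q=$ its quantile function; $U(x)=\mathbb E|X-x|$; $t=2\tau-1\in(-1,1)=$ centered version of the expectile level $\tau$; $e(t)=$ expectile at that level; $r(t)=U(e(t))$; $H(t)=F(e(t))$. Subscripts identify the distribution when several are present.

The defining equation $\tau\,\mathbb E(X-e)_+=(1-\tau)\,\mathbb E(e-X)_+$ can be written as

$$e(t)=\mu+t\,U(e(t))=\mu+t\,r(t).\tag{1}$$

It has a unique solution because $U$ is 1-Lipschitz.

**Model formulation.** A *basis* $\mathcal B$ is any set of nondegenerate distributions with finite means. Their supports may be unbounded. The model $\mathcal M(\mathcal B)$ consists of the distributions whose expectile function is a finite sum

$$e(t)=\theta_0+\sum_i\theta_i e_i(t),\qquad \theta_0\in\mathbb R,\quad\theta_i\ge0,\quad F_i\in\mathcal B.\tag{2}$$

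If nonnegative weights alone are to guarantee validity, then each basis function must itself be an expectile function. Thus (2) covers every model of that kind.

**Proposition 1.** *Every function (2) is the expectile function of a unique distribution. If some $\theta_i$ with $i\ge1$ is positive, set $\pi_i=\theta_ir_i(0)/\sum_k\theta_kr_k(0)$. Then, as measures on $[-1/2,1/2]$,*

$$dH\ \ge\ \frac1{27}\sum_i\pi_i\Big\{dH_i+(H_i-H)^2\,dt\Big\}.\tag{3}$$

See Appendix B for the proof. The first assertion is an elementary consequence of expectile inversion and the concavity of the harmonic mean, and we claim no novelty for it. The lower bounds use the quantitative statement (3).

For example, take two Bernoulli distributions with different success probabilities. Adding their quantile functions gives a three-point distribution. Their functions $H_i$ are different constants, so by (3) adding their expectile functions spreads probability over a whole interval.

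## 3 Optimal Approximation Rates

Let $\mathcal P=$ set of all distributions on $[0,1]$; $I=$ bound on the number of basis distributions; $K=$ bound on the number of modes of each. For $1\le q<\infty$, define

$$W_q(F,G)=\Big(\int_0^1|Q_F-Q_G|^q\,dv\Big)^{1/q},\qquad D_q(F,G)=\Big(\frac12\int_{-1}^1|e_F-e_G|^q\,dt\Big)^{1/q}.$$

We say that $F$ *has at most $K$ modes* if deleting at most $2K-1$ points splits the line into intervals on each of which $F$ is convex or concave. This includes piecewise monotone densities with $K$ peaks and distributions supported on $K$ points.

**Approximation problem statement.** For $d=W_q$ or $d=D_q$, put

$$\mathcal R_d(I,K)=\inf_{\mathcal B}\ \sup_{F\in\mathcal P}\ \inf_{G\in\mathcal M(\mathcal B)}d(F,G),$$

where $\mathcal B$ ranges over bases with at most $I$ members, each with at most $K$ modes. The value $\infty$ removes the corresponding restriction.

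**Proposition 2 (main result).** *Let $1\le q<\infty$. Let $I\ge16$ and $K\ge1$ be integers or $\infty$, not both infinite, and put*

$$n=\min\Big\{K,\ \frac{\log I}{\log\log I}\Big\},$$

*with $n=K$ when $I=\infty$. Then*

$$\mathcal R_{W_q}(I,K)\asymp n^{-1-2/q},\qquad \mathcal R_{D_q}(I,K)\asymp n^{-4},$$

*with constants depending only on $q$.*

Appendix C proves the lower bounds and Appendix D the upper bounds. One basis attains both rates. It consists of all distributions with at most a small multiple of $n$ atoms whose locations and masses lie on a grid of size polynomial in $n$.

**Comparison with mixture quantiles.** Take the basis quantiles $\mathbf 1\{v>i/(I+1)\}$, $i=1,\dots,I$. Replacing $Q_F$ by its average on each of the $I+1$ intervals gives a nonnegative mixture with $W_q^q\le W_1\le1/(I+1)$. The table compares this with Proposition 2 as the worst-case error $\varepsilon$ tends to zero.

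| Model | Error | Number of basis functions | Modes per basis distribution |
|---|---|---|---|
| Quantiles or CVaR | $W_1$ | $O(\varepsilon^{-1})$ | at most 2 |
| Expectiles | $W_1$ | $\exp\Theta(\varepsilon^{-1/3}\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-1/3})$ |
| Quantiles or CVaR | $W_2$ | $O(\varepsilon^{-2})$ | at most 2 |
| Expectiles | $W_2$ | $\exp\Theta(\varepsilon^{-1/2}\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-1/2})$ |
| Expectiles | $D_q$ | $\exp\Theta(\varepsilon^{-1/4}\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-1/4})$ |

A list of $I$ distributions, used without any mixing, already achieves $W_q=O(1/\log I)$, by the entropy bound for monotone functions (van der Vaart and Wellner, 1996, Theorem 2.7.5). Mixing expectiles improves only the power of the logarithm.

**Common distributions.** The normal, Student, generalized Pareto and generalized beta distributions of the second kind used by Peng, Li and Uryasev are unimodal. The case $I=\infty$, $K=1$ shows that all their members with finite means, taken together, leave a positive worst-case error. Penalties and cardinality constraints cannot reduce it. The difficulty is also not confined to the tails: the proof for $D_q$ uses only levels $\tau\in[1/4,3/4]$.

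Smoothness of the target does not restore a polynomial rate in $I$.

**Proposition 3.** *For each integer $\beta\ge0$ there is a constant $M_\beta$ with the following property. Let $q,I,K$ be as in Proposition 2, and put $\bar n=\min\{K,\log I\}$. For every basis $\mathcal B$ within these bounds, there is an $F\in\mathcal P$ with an infinitely differentiable density, whose derivatives of orders $0,\dots,\beta$ are bounded by $M_\beta$, such that every $G\in\mathcal M(\mathcal B)$ satisfies*

$$W_q(F,G)\ge c\,\bar n^{-1-2(\beta+1)/q},\qquad D_q(F,G)\ge c\,\bar n^{-4(\beta+1)}.$$

*Here $c>0$ depends only on $q$ and $\beta$.*

The proof is in Appendix E. These targets vanish on intervals, and we do not claim that the exponents in Proposition 3 are sharp.

## 4 Basis Size Required for Estimation

Let $N=$ size of an i.i.d. sample from $F\in\mathcal P$; $\widehat F_N=$ empirical distribution. We have

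$$\mathbb E\,W_q(F,\widehat F_N)\le\Big(\int_0^1\mathbb E|\widehat F_N-F|\,dx\Big)^{1/q}\le N^{-1/(2q)}.\tag{4}$$

Approximating $\widehat F_N$ with the step basis above keeps this rate with $\lceil\sqrt N\rceil$ basis quantiles.

**Proposition 4.** *Fix $1\le q<\infty$. Let $\mathcal B_N$ be nonrandom bases with at most $I_N\ge16$ members, each with at most $K_N$ modes. Suppose that estimators $\widehat G_N\in\mathcal M(\mathcal B_N)$ satisfy*

$$\sup_{F\in\mathcal P}\mathbb E\,W_q(F,\widehat G_N)=O(N^{-1/(2q)}).$$

*Then, for some $c>0$ and all large $N$,*

$$K_N\ge cN^{1/(2q+4)},\qquad \log I_N\ge cN^{1/(2q+4)}\log N.$$

*Conversely, this risk is attained with bases for which $K_N$ and $\log I_N$ have these orders.*

The proof is in Appendix F. The bound on $I_N$ needs a nonrandom basis, since a data-dependent basis could contain $\widehat F_N$. The bound on $K_N$ also holds for data-dependent bases, because they are subsets of the basis of all distributions with at most $K_N$ modes.

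## 5 Regression with Second-Order Cone Constraints

Let $J=$ a positive even integer; $t_j=-\cos(\pi j/J)$, $j=0,\dots,J$; $\kappa_j=(t_{j+1}-t_j)/(t_{j+1}-t_{j-1})$; $(\mu,r_0,\dots,r_J)=$ parameter vector.

We model the expectile at $t_j$ by $\mu+t_jr_j$, where $t_0$ and $t_J$ correspond to the ends of the support. The constraints are $r_0,\dots,r_J>0$ and, for $0<j<J$,

$$\kappa_j(1-\kappa_j)(r_{j+1}-r_{j-1})^2\le\big(\kappa_jr_{j-1}+(1-\kappa_j)r_{j+1}-r_j\big)\big((1-\kappa_j)r_{j-1}+\kappa_jr_{j+1}\big).\tag{5}$$

These are second-order cone constraints of the standard hyperbolic type (Lobo et al., 1998). The fitted values are linear in the parameters, so $L_q$ regression on sample expectiles remains convex.

**Proposition 5.** *For a feasible parameter vector, let $g$ interpolate the points $(t_j,1/r_j)$ linearly. Then $\mu+t/g(t)$ is the expectile function of a distribution. For every nondegenerate $F\in\mathcal P$, some distribution $G$ of this form satisfies $W_q(F,G)\le(\pi^2/J)^{1/q}$ for all $1\le q<\infty$.*

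The proof is in Appendix G. Thus $J+2$ parameters give the same order of guarantee as $J$ step quantiles.

## 6 Conclusion

For targets on $[0,1]$, the best worst-case error of a nonnegative mixture of $I$ fixed expectile functions decays only as a power of $\log\log I/\log I$. We identified the power for every finite $q$, in both the Wasserstein distance and the regression distance, together with the exact order of the dependence on the number of modes. An extension of mixture quantiles to expectiles can keep linearity, convexity and polynomial size by using the constraints (5) in place of nonnegative weights. Sharp rates for smooth targets remain open.

## A Auxiliary Results

Primes denote right derivatives, and $f_-$ denotes the left limit of a function $f$. Constants $c,C>0$ may change from line to line. For a nondegenerate distribution with finite mean, put

$$g=1/r,\qquad u=2H-1,\qquad A=r(1-tu),\qquad T(x)=\frac{x-\mu}{U(x)}.$$

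The first lemma restates expectile inversion in the form that we need.

**Lemma A.1.** *(a) The function $e$ is a locally Lipschitz increasing bijection from $(-1,1)$ onto the interior of the convex hull of the support, with inverse $T$. The function $g$ is concave, and $(1-|t|)r(t)\to0$ as $|t|\to1$. With $\nu=-dg'$,*

$$e'=\frac r{1-tu}=\frac{r^2}A,\qquad \frac{r'}r=\frac u{1-tu},\qquad g'=-\frac uA,\qquad g-tg'=\frac1A,\tag{6}$$

$$d(1/A)=t\,d\nu,\qquad du=gA_-A\,d\nu=(1-tu_-)(1-tu)\,r\,d\nu.\tag{7}$$

*(b) Conversely, let $g$ be positive and concave on $(-1,1)$, with $(1-|t|)/g(t)\to0$ as $|t|\to1$. For each $\mu\in\mathbb R$, the function $\mu+t/g(t)$ is the expectile function of a unique distribution.*

**Proof.** (a) The function $U$ is positive and convex, $U'=2F-1$, and

$$U(x)-|x-\mu|=2\min\{\mathbb E(X-x)_+,\mathbb E(x-X)_+\}.$$

This difference is positive exactly on the interior of the convex hull of the support, and it tends to zero at both ends. On that interval, $|T|<1$, and $T'=(1-TU')/U$ is locally bounded away from zero and infinity. Since $T(e(t))=t$, we obtain the assertions about $e$, the limit, and the formula for $e'$. The rest of (6) follows from $r'=ue'$.

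The supporting line of $U$ at $e(s)$ gives

$$U(x)\ge A(s)+u(s)(x-\mu).\tag{8}$$

Taking $x=e(t)$ yields $g(t)\le(1-tu(s))/A(s)$, with equality at $s=t$. Hence $g$ is a minimum of affine functions and is concave. Put $k=g-tg'$. Then $dk=t\,d\nu$, and the quotient rule for functions of bounded variation gives

$$d(-g'/k)=\frac{k_-+tg'_-}{k_-k}\,d\nu=\frac g{k_-k}\,d\nu.\tag{9}$$

This proves (7).

(b) The tangent to $g$ at $t$ lies above $g$. Its value at $0$ is $k=g-tg'>0$, and its values $k\pm g'$ at $\pm1$ are nonnegative. Thus $u=-g'/k$ lies in $[-1,1]$, and it is nondecreasing by (9). The functions $r=1/g$ and $e=\mu+tr$ satisfy $e'=k/g^2>0$ and $r'=ue'$.

Define $U(e(t))=r(t)$, and set $U(x)=|x-\mu|$ outside the range of $e$. The assumed limit makes $U$ continuous, with $U(x)-|x-\mu|\to0$ as $|x|\to\infty$. Its slope is nondecreasing, so $F=(1+U')/2$ is a distribution function, and

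$$\int_{-\infty}^xF=\frac{U(x)+x-\mu}2,\qquad \int_x^\infty(1-F)=\frac{U(x)-x+\mu}2.$$

Therefore $F$ has mean $\mu$ and $\mathbb E|X-x|=U(x)$, so (1) holds. Uniqueness follows because $e$ determines $\mu$, $r$ and $U$. $\square$

**Lemma A.2.** *For all distributions with finite means,*

$$|e_F(t)-e_G(t)|\le\frac{1+|t|}{1-|t|}\,W_1(F,G).\tag{10}$$

*For $F,G\in\mathcal P$, with an absolute constant $C$,*

$$D_q^q\le D_1\le3W_1^{1/2},\qquad W_q^q\le W_1\le CD_1^{1/12}.\tag{11}$$

**Proof.** Inequality (10), due to Bellini et al. (2014), follows from (1) because $|\mu_F-\mu_G|$ and $\|U_F-U_G\|_\infty$ are at most $W_1$.

On $\mathcal P$, all quantiles and expectiles lie in $[0,1]$. This gives the first inequality in each chain. Together with (10), it also gives $|e_F-e_G|\le(2W_1/(1-|t|))^{1/2}$, and integration yields $D_1\le3W_1^{1/2}$.

For the last inequality, (6) shows that $e_F-e_G$ is 4-Lipschitz on $[-1/2,1/2]$. Its value at zero is $\mu_F-\mu_G$, so $|\mu_F-\mu_G|\le\sqrt{8D_1}$. The definition of $T$ gives, almost everywhere on $[0,1]$,

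$$|x-\mu_F|\,|U_F-U_G|\le|T_F-T_G|+|\mu_F-\mu_G|.$$

Since $T$ inverts $e$, we have $\int_0^1|T_F-T_G|\,dx=2D_1$. The left side therefore has integral at most $5\sqrt{D_1}$.

Let $b=\max_{[0,1]}|U_F-U_G|$. The difference is 2-Lipschitz, so its absolute value is at least $b/2$ on a subinterval of length $b/4$. Hence $b^3/128\le5\sqrt{D_1}$. Finally, integration by parts gives

$$W_1^2\le\int(F-G)^2dx=-\frac12\int(U_F-U_G)\,d(F-G)\le b.\qquad\square$$

## B Proof of Proposition 1

A constant function is the expectile function of a point mass. Otherwise, (2) has the form $\mu+tr$, with $r=\sum_i\theta_ir_i>0$. Put

$$w_i=\theta_ir_i/r,\qquad \ell_i=r_i'/r_i,\qquad \ell=r'/r=\sum_iw_i\ell_i.$$

Differentiating $r_i'=-g_i'r_i^2$ gives $dr_i'=r_i^2\,d\nu_i+2r_i\ell_i^2\,dt$. The same formula holds for $r$ with the signed measure $\nu=-d(1/r)'$. Since $dr'=\sum_i\theta_i\,dr_i'$, we obtain

$$r\,d\nu=\sum_iw_ir_i\,d\nu_i+2\sum_iw_i(\ell_i-\ell)^2\,dt.\tag{12}$$

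Thus $1/r$ is concave. Also $(1-|t|)r\to0$, so Lemma A.1(b) proves the first assertion.

Now let $|t|\le1/2$. By (1), $|r(t)-r(0)|\le|t|\,r(t)$. Hence, for the mixture and for every component,

$$\tfrac23\le r(t)/r(0)\le2.\tag{13}$$

In particular, $w_i(t)\ge\pi_i/3$. Equations (6) and (7) give

$$du\ge\tfrac14r\,d\nu,\qquad r_i\,d\nu_i\ge\tfrac49\,du_i,\qquad |\ell_i-\ell|=\frac{|u_i-u|}{(1-tu_i)(1-tu)}\ge\tfrac49|u_i-u|.$$

Substituting these into (12) and using $u=2H-1$ yields

$$dH\ge\sum_i\pi_i\Big\{\tfrac1{27}\,dH_i+\tfrac{16}{243}(H_i-H)^2\,dt\Big\},$$

which implies (3). $\square$

## C Proof of the Lower Bounds in Proposition 2

**The targets.** Fix an integer $m\ge1$, a random variable $Y$ with values in $[0,1]$, and parameters

$$\lambda=\frac1{320m},\qquad 0<p\le\frac1{20m},\qquad 0<\sigma\le\frac\lambda{100}.$$

Let $R$ be a fixed distribution with an infinitely differentiable density, symmetric about $1/2$ and supported in $[0,0.1]\cup[0.9,1]$. Divide $[0.55,0.65]$ into $m$ blocks of length $32\lambda$, with centers $y_1<\dots<y_m$. For $z\in[4\lambda,8\lambda]^m$, define

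$$F_z=(1-2mp)R+2p\sum_{j=1}^m\operatorname{Law}\big(y_j\pm(z_j-\sigma Y/10)\big),$$

where the sign is fair and independent of $Y$. Each block carries two spikes of mass $p$. Let $F_0$ be obtained by moving the mass of each block to its center. It does not depend on $z$.

All these distributions have the same mean $\mu\in[0.5,0.51]$, and $U\ge0.36$ everywhere. On $[0.55,0.65]$ they satisfy

$$U\le0.5,\qquad 0.08\le T\le0.42,\qquad 1\le T'\le5.\tag{14}$$

Put $x_j=y_j+z_j$. The mass of each block lies weakly on one side of $x_j$, so $U_z(x_j)=U_0(x_j)$. Consequently,

$$t_j:=T_z(x_j)=T_0(y_j+z_j)$$

depends on $z$ only through $z_j$.

By (14), the windows $V_j=[t_j-4\lambda,t_j+4\lambda]$ are disjoint and lie in $[0.08,0.42]$, and $e_z(V_j)\subset[x_j-4\lambda,x_j+4\lambda]$. The latter interval contains one spike, supported in $[x_j-\sigma/10,x_j]$, and is at distance at least $3\lambda$ from the rest of the support. With $b_j=(1-2mp)/2+2jp$, it follows that

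$$H_z=b_j-p\ \text{ on }[t_j-4\lambda,t_j-\sigma/2),\qquad H_z=b_j\ \text{ on }[t_j,t_j+4\lambda],\tag{15}$$

$$\operatorname{dist}(e_z(t),\operatorname{supp}F_z)\ge|t-t_j|/10\quad\text{if }\sigma\le|t-t_j|\le2\lambda.\tag{16}$$

**Lemma C.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal B$ have at most $I$ members, each with at most $K$ modes. Suppose that for every $z$ some $G\in\mathcal M(\mathcal B)$ satisfies*

$$W_q(F_z,G)\le c_0\min\{(mp)^{1/q}\sigma,\ p^{2/q}\lambda\}\tag{17}$$

*or*

$$D_1(F_z,G)\le c_0\min\{mp\sigma^2,\ p^4\}.\tag{18}$$

*Then $K>m/8$ and $I\ge(\lambda/(8\sigma))^{m/4}$.*

**Proof.** All constants in this proof are absolute. Put $\delta=1/2500$. Say that $G$ *tracks* index $j$ if:

- **(T1)** $|H_G-H_z|\le\delta p$ whenever $\sigma\le|t-t_j|\le2\lambda$;
- **(T2)** $H_G$ increases by at most $\delta^2p^2\lambda$ on each of the two intervals $\lambda\le|t-t_j|\le2\lambda$.

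Steps 1 and 2 show that either hypothesis makes $G$ track at least $m/2$ indices.

*Step 1: tracking under (17).* Write $\varepsilon=W_q(F_z,G)$ and

$$L_j=\int_{b_j-2p}^{b_j+p}|Q_G-Q_z|^q\,dv.$$

Since $\sum_jL_j\le2\varepsilon^q$, at least half of the indices satisfy $L_j\le4\varepsilon^q/m$. Fix one of them, and let $s=|t-t_j|\in[\sigma,2\lambda]$.

By (10), $|e_G(t)-e_z(t)|\le3\varepsilon\le\sigma/20$ when $c_0$ is small. By (16), $e_G(t)$ lies in the same gap of $F_z$ as $e_z(t)$, at distance at least $s/20$ from the support. For every $v$ strictly between $H_G(t)$ and $H_z(t)$, the quantiles $Q_G(v)$ and $Q_z(v)$ lie on opposite sides of $e_G(t)$. They therefore differ by at least $s/20$. Since $H_z(t)\in\{b_j-p,b_j\}$,

$$\min\{p,|H_G(t)-H_z(t)|\}\le\frac4m\Big(\frac{20\varepsilon}s\Big)^q.$$

The right side is at most $4(20c_0)^qp$. For $s\ge\lambda$, it is also at most $1280(20c_0)^qp^2\lambda$. For small $c_0$, these bounds and (15) give (T1) and (T2).

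*Step 2: tracking under (18).* Write $\varepsilon=D_1(F_z,G)\le c_0$. The function $e_G$ is monotone, and $e_z$ is 2-Lipschitz on $[-1/2,1/2]$. A discrepancy of at least $d\le0.1$ at a point of $[-0.45,0.45]$ thus contributes at least $d^2/4$ to $\int|e_G-e_z|\,dt=2\varepsilon$. For small $c_0$, it follows that

$$|e_G-e_z|\le3\sqrt\varepsilon\quad\text{on }[-0.45,0.45].$$

In particular, $G$ is nondegenerate, and $\Delta=\mu-\mu_G$ satisfies $|\Delta|\le3\sqrt\varepsilon$.

On $[0.08,0.42]$, compare $g_G=t/(e_G-\mu_G)$ with

$$f=\frac t{e_z-\mu_G}=g_z-\frac{\Delta g_z^2}{t+\Delta g_z}.$$

All denominators are bounded away from zero, and $g_z,g_z'$ are bounded by (6). Hence

$$|g_G-f|\le C|e_G-e_z|,\qquad |g_G-g_z|\le C\sqrt\varepsilon.$$

By (7), $g_z$ is affine on each interval in (15). Inside those intervals, $|f'-g_z'|+|f''|\le C\sqrt\varepsilon$.

At least half of the indices satisfy $\int_{V_j}|e_G-e_z|\,dt\le4\varepsilon/m$. Fix one. Any concave function $\psi$ on $[t-d,t+d]$ satisfies

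$$|\psi'(t)|\le4d^{-2}\int_{t-d}^{t+d}|\psi|.$$

To see this, bound $\psi'(t)$ by difference quotients of step $d/2$ on either side of $t$, and average. Apply this inequality to $g_G$ minus the tangent to $f$ at $t$, with $s=|t-t_j|\in[\sigma,2\lambda]$ and $d=s/2$. It gives

$$|g_G'(t)-f'(t)|\le C\Big(\frac\varepsilon{ms^2}+s\sqrt\varepsilon\Big).\tag{19}$$

By (6), $u_G-u_z=A_GA_z(g_z'g_G-g_G'g_z)$. Here $r_G$ and $r_z$ are bounded, and $A\le2r$. Therefore

$$|H_G(t)-H_z(t)|\le C\Big(\frac\varepsilon{m\sigma^2}+\sqrt\varepsilon\Big)\le C\sqrt{c_0}\,p.$$

By (7), $dH_G\le C\,d\nu_G$ on $V_j$. Using (19) at both endpoints and the bound on $f''$, the increase of $H_G$ on either interval in (T2) is at most

$$C\Big(\frac\varepsilon{m\lambda^2}+\lambda\sqrt\varepsilon\Big)\le C\sqrt{c_0}\,p^2\lambda.$$

The last inequality uses $\varepsilon\le c_0p^4$, $p\le16\lambda$ and $1/m=320\lambda$. Thus (T1) and (T2) hold for small $c_0$.

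*Step 3: one component imitates many spikes.* Say that a basis distribution $F_i$ *copies* index $j$ if

$$|H_i(t)-H_z(t)|\le p/10\quad\text{whenever }\sigma\le|t-t_j|\le\lambda.$$

Suppose that $G$ tracks $j$. By (T1), $G$ is nondegenerate, so (3) applies. Together with (T2), it gives

$$\sum_i\pi_i\,\frac1\lambda\int_{t_j+\lambda}^{t_j+2\lambda}(H_i-H_G)^2dt\le27\delta^2p^2.$$

By Cauchy–Schwarz and (T1),

$$\sum_i\pi_i\,\frac1\lambda\int_{t_j+\lambda}^{t_j+2\lambda}|H_i-b_j|\,dt\le7\delta p.$$

The other term of (3), together with (T1), gives

$$\sum_i\pi_i\big(H_i(t_j+2\lambda)-H_i(t_j+\sigma)\big)\le54\delta p.$$

Each $H_i$ is monotone, so adding these bounds yields

$$\sum_i\pi_i\sup_{[t_j+\sigma,\,t_j+2\lambda]}|H_i-b_j|\le61\delta p.$$

The same argument applies on the left, with $b_j-p$ in place of $b_j$. By Markov's inequality, a component drawn with probabilities $\pi_i$ fails to copy $j$ with probability at most $1220\delta<1/2$. These probabilities $\pi_i$ do not depend on $j$. Hence, for every $z$, some member of $\mathcal B$ copies at least $m/4$ indices.

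*Step 4: counting modes.* Suppose that $F_i$ copies $j$. On the three intervals between $t_j-\lambda$, $t_j-\sigma$, $t_j+\sigma$ and $t_j+\lambda$, the increments of $H_i$ are, respectively, at most $p/5$, at least $4p/5$ and at most $p/5$.

By (6) and (13), $e_i'$ varies by a factor of at most 9 on $[-1/2,1/2]$. Since $\sigma\le\lambda/100$, the middle secant slope of $F_i$ exceeds both outer ones. Thus $F_i$ is neither convex nor concave on $e_i([t_j-\lambda,t_j+\lambda])$. These closed intervals are disjoint for different $j$, so $2K-1\ge m/4$.

*Step 5: counting basis functions.* Draw the $z_j$ independently and uniformly from $[4\lambda,8\lambda]$, and fix $F_i\in\mathcal B$. Copying $j$ requires

$$H_i(t_j-\sigma)<b_j-p/2<H_i(t_j+\sigma).$$

This confines $t_j$ to a fixed interval of length at most $2\sigma$. The event depends only on $z_j$, and since $T_0'\ge1$ its probability is at most $\sigma/(2\lambda)$. Therefore $F_i$ copies at least $m/4$ indices with probability at most

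$$2^m\Big(\frac\sigma{2\lambda}\Big)^{m/4}=\Big(\frac{8\sigma}\lambda\Big)^{m/4}.$$

Step 3 and a union bound over $\mathcal B$ complete the proof. $\square$

**Choice of parameters.** Take $Y=0$, $m=\lceil C_1n\rceil$, $p=1/(20m)$ and $\sigma=\lambda m^{-1/q}$, where $C_1=100^q$. Then $\sigma\le\lambda/100$.

If $n=K$, then $K\le m/8$. Otherwise, $n=\log I/\log\log I\ge\sqrt{\log I}$, and

$$\frac m4\log\frac\lambda{8\sigma}\ge\frac{m\log m}{8q}\ge\frac{C_1}{16q}\log I>\log I.$$

In both cases the conclusion of Lemma C.1 fails. Hence there is a $z$ for which every $G\in\mathcal M(\mathcal B)$ violates both (17) and (18). Their right sides are at least $cm^{-1-2/q}$ and $cm^{-4}$. Since $D_q\ge D_1$, both lower bounds follow. $\square$

## D Proof of the Upper Bounds in Proposition 2

Constants in this appendix depend only on $q$. Put $\gamma=8q$, and let $m$ be a sufficiently large integer. We approximate any $F\in\mathcal P$ within $Cm^{-1-2/q}$ in $W_q$ and $Cm^{-4}$ in $D_q$, using components with at most $Cm$ atoms.

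By (11), a change of $Cm^{-\gamma}$ in $W_1$ costs at most $Cm^{-4}$ in either distance. We may therefore assume that $F$ has a positive density on $[0,1]$.

*Step 1: a partition.* Let $x_*$ be the median, $\xi(x)=|x-x_*|$ and $S(x)=\min\{F(x),1-F(x)\}$. As a function of $x=e(t)$, the quantity $A$ equals

$$a(x)=2F(x)\,\mathbb E(X-x)_++2(1-F(x))\,\mathbb E(x-X)_+.$$

For $x\ge x_*$ we have $\mathbb E(x-X)_+\ge\xi(x)/2$, and a symmetric bound holds for $x\le x_*$. Thus $a\ge S\xi$. Since $da=-2(x-\mu)\,dF$, the function $a$ increases strictly up to $\mu$ and then decreases strictly. It vanishes at $0$ and $1$ and is at most 1.

Cut $[0,1]$ at the following points:

- $\mu$ and $x_*$;
- points where $\xi$ or $S$ equals $(j/m)^\gamma$, for $j=1,\dots,m$;
- points where $a=2^jm^{-\gamma}$, for integers $j\ge0$.

This produces at most $Cm$ cells. If a cell has length $h$ and probability $p$, then at each of its points

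$$h\le\frac Cm\max\{\xi,m^{-\gamma}\}^{1-1/\gamma},\qquad p\le\frac Cm\max\{S,m^{-\gamma}\}^{1-1/\gamma}.$$

Consequently,

$$h\le C/m,\qquad ph\le Cm^{-2}\max\{a,m^{-\gamma}\}^{1-1/\gamma}.\tag{20}$$

Call a cell *outer* if $a\le m^{-\gamma}$ throughout it, and *inner* otherwise. On an inner cell, $\alpha=\min a$ satisfies $m^{-\gamma}\le\alpha\le a\le2\alpha$, and

$$\eta:=\frac{ph}\alpha\le Cm^{-2}\alpha^{-1/\gamma}\le\frac Cm.\tag{21}$$

*Step 2: reduction to finite support.* Subdivide the inner cells into intervals of length at most $m^{-\gamma}$. Replace $X$ by its conditional mean on each such interval and on each outer cell. Call the resulting distribution $F^\circ$. By (20),

$$W_1(F,F^\circ)\le m^{-\gamma}+\sum_{\rm outer}ph\le Cm^{-\gamma}.$$

The mean is unchanged, as are the values of $F$, $U$ and $a$ at the cuts. No atom lies at a cut. It suffices to approximate $F^\circ$, to which $e,r,g,u,A,\nu$ now refer.

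*Step 3: the components.* An inner cell corresponds to a level interval $[t^-,t^+]\subset(-1,1)$ on which $t$ does not change sign. The restriction of $\nu$ to it has finite support in its interior.

Consider the nonnegative measures on that finite set with the same mass and first moment as $\nu$. They form a polytope defined by two equations, so its vertices have at most two atoms. This is the standard decomposition of a moment set (Winkler, 1988). Choose a random vertex in each inner cell, independently, with mean equal to the restriction of $\nu$. Leave $\nu$ unchanged elsewhere. The resulting measure $\nu_\omega$ takes finitely many values, and $\mathbb E\nu_\omega=\nu$.

Set $g_\omega=g$ outside the inner level intervals. On each of them, set

$$g_\omega(t)=g(t^-)+g'(t^-)(t-t^-)-\int_{t^-}^t(t-s)\,d\nu_\omega(s).$$

The two moment equations give $g_\omega=g$ near both endpoints. Thus $g_\omega$ is concave and positive, and $\mathbb Eg_\omega=g$. By Lemma A.1, $e_\omega=\mu+t/g_\omega$ is the expectile function of a distribution $F_\omega\in\mathcal P$ supported on at most two points per cell.

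Let $\widetilde F$ have expectile function $\tilde e=\mathbb Ee_\omega$, so that $\tilde r=\mathbb Er_\omega$. The distributions $F^\circ$, $F_\omega$ and $\widetilde F$ agree outside the inner cells. They also have the same values of $e,r,u,A$ at every $t^\pm$.

*Step 4: the expectile error.* Fix an inner cell, and let $F_1,F_2$ be any two of these distributions. On the cell, $|F_1-F_2|\le p$, and $U_1=U_2$ at both ends. Hence $|U_1-U_2|\le ph$. By (7), $A_1$ is monotone on $[t^-,t^+]$, so $\alpha\le A_1\le2\alpha$. Inequality (8) gives

$$r_2=U_2(e_2)\ge U_1(e_2)-ph\ge A_1+u_1tr_2-\eta A_1.$$

Since $A_1=r_1(1-tu_1)$, we conclude that

$$r_2\ge(1-\eta)r_1\quad\text{on }[t^-,t^+].\tag{22}$$

Because $\mathbb Eg_\omega=g$, the first-order term of $\tilde r-r$ cancels:

$$0\le\tilde r-r=\mathbb E\big[r_\omega(1-g_\omega/g)^2\big]\le C\eta^2r.$$

Now use (21), $r\le1$ and $\alpha\ge A/2\ge r(1-|t|)/2$ to obtain

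$$|\tilde e(t)-e(t)|\le Cm^{-4}(1-|t|)^{-2/\gamma}.$$

The difference vanishes outside the inner level intervals. Since $2q/\gamma=1/4$, integration gives $D_q(F^\circ,\widetilde F)\le Cm^{-4}$.

*Step 5: the Wasserstein error.* On $[t^-,t^+]$, identity (12) and inequality (22) give

$$d\tilde\nu\ge\mathbb E\big[(r_\omega/\tilde r)^2\,d\nu_\omega\big]\ge(1-2\eta)\,d\nu.$$

By (7), the measures $|t|\,d\tilde\nu$ and $|t|\,d\nu$ have the same mass on this interval, namely $|1/A(t^+)-1/A(t^-)|\le1/\alpha$. Their difference thus has total mass zero and negative part of mass at most $2\eta/\alpha$. Applying (7) again,

$$|1/\tilde A-1/A|\le2\eta/\alpha,\qquad\text{so}\qquad|A/\tilde A-1|\le4\eta.$$

The same bounds hold for left limits. Equations (6), (7) and (22) now imply

$$d\tilde u\ge(1-C\eta)\,du,\qquad |\tilde e'/e'-1|\le C\eta.$$

Integrating the second bound from $t^-$ gives $|\tilde e-e|\le C\eta h$.

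On the cell, $F^\circ$ is the image of $du/2$ under $e$, and $\widetilde F$ is the image of $d\tilde u/2$ under $\tilde e$. Both have mass $p$. Couple the common part $(1-C\eta)\,du/2$ at equal levels, so that it moves by at most $C\eta h$. The remaining mass $C\eta p$ moves by at most $h$. By (20) and (21), the transport cost is at most

$$C\eta ph^q=C\alpha\eta^2h^{q-1}\le Cm^{-3-q}.$$

Summing over at most $Cm$ cells gives $W_q(F^\circ,\widetilde F)\le Cm^{-1-2/q}$.

*Step 6: a fixed finite basis.* Let $k\le Cm$ bound the number of atoms of every $F_\omega$, uniformly in $F$, and put $L=\lceil m^{72q}\rceil$. Let $\mathcal B_m$ consist of the nondegenerate distributions on at most $k$ points whose locations and masses lie in $\{0,1/L,\dots,1\}$. Then

$$\log|\mathcal B_m|\le2k\log(L+1)\le Cm\log m.$$

Round the atom locations of each $F_\omega$ to the grid, and then round the values of its distribution function. This changes it by at most $2/L$ in $W_1$. The result belongs to $\mathcal B_m$ or is a point mass, which is absorbed into $\theta_0$.

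Averaging the rounded expectile functions gives $G\in\mathcal M(\mathcal B_m)\cap\mathcal P$. By (11) and the triangle inequality, $D_1(\widetilde F,G)\le CL^{-1/2}$. Another application of (11) gives $W_q(\widetilde F,G)\le Cm^{-3}$ and $D_q(\widetilde F,G)\le Cm^{-4}$. Both are within the required errors.

Finally, take $m=\lfloor cn\rfloor$ with $c$ small. Since $n\le K$ and $n\log n\le\log I$, the basis $\mathcal B_m$ meets both restrictions. If this $m$ is too small for the construction, then $n$ is bounded in terms of $q$. In that case a point mass in $[0,1]$, which has error at most 1, suffices. $\square$

## E Proof of Proposition 3

In Appendix C, let $Y$ have a fixed infinitely differentiable density supported in $[0,1]$. Take

$$m=\lceil8\bar n\rceil,\qquad\sigma=\lambda/100,\qquad p=(\sigma/10)^{\beta+1}.$$

The spikes are disjoint and have width $\sigma/10$ and mass $p$. Hence the derivatives of the density of $F_z$ up to order $\beta$ are bounded by a constant $M_\beta$.

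Either $K\le m/8$, or $I<12.5^{m/4}=(\lambda/(8\sigma))^{m/4}$. By Lemma C.1, there is a $z$ for which every $G\in\mathcal M(\mathcal B)$ violates both (17) and (18). Their right sides are at least $cm^{-1-2(\beta+1)/q}$ and $cm^{-4(\beta+1)}$. $\square$

## F Proof of Proposition 4

We may assume that $I_N$ and $K_N$ are not both infinite. The risk at $F$ is at least the distance from $F$ to $\mathcal M(\mathcal B_N)$. Proposition 2 therefore gives

$$n_N:=\min\Big\{K_N,\frac{\log I_N}{\log\log I_N}\Big\}\ge cN^{1/(2q+4)}.$$

Both necessary conditions follow, because $\log I_N\ge n_N\log n_N$.

For the converse, use $\mathcal B_m$ from Appendix D with $m=\lceil N^{1/(2q+4)}\rceil$. Since $\widehat F_N\in\mathcal P$, its $W_q$ distance from the model is at most $CN^{-1/(2q)}$. Enumerate a countable dense subset of the model, and let $\widehat G_N$ be its first member within twice that bound. The triangle inequality and (4) give the stated risk. $\square$

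## G Proof of Proposition 5

The identity

$$(\kappa x+(1-\kappa)y)((1-\kappa)x+\kappa y)=xy+\kappa(1-\kappa)(x-y)^2$$

shows that (5) is equivalent to $1/r_j\ge\kappa_j/r_{j-1}+(1-\kappa_j)/r_{j+1}$. Thus the interpolant is concave and bounded away from zero, and Lemma A.1(b) applies.

Given a nondegenerate $F\in\mathcal P$, extend $e$ and $r$ continuously to $\pm1$, where $r$ remains positive. Take its mean as $\mu$, and put $r_j=r(t_j)$. This vector is feasible by Lemma A.1(a). The resulting $G\in\mathcal P$ satisfies $U_G=U_F$ at each $x_j=e(t_j)$. By (7), $G$ is constant between these points, so it equals the average of $F$ on each $(x_{j-1},x_j)$.

For any constant $b$, the triangle inequality, (6) and $r\le1$ give

$$\int_{x_{j-1}}^{x_j}|F-G|\,dx\le\int_{x_{j-1}}^{x_j}|2F-1-b|\,dx\le\int_{t_{j-1}}^{t_j}\frac{|u-b|}{1-tu}\,dt.$$

Since $J$ is even, $t$ has constant sign on the interval. By symmetry, assume $t\ge0$, and take $b=u_-(t_j)$. Write $t=\sin\varphi$, $u=\sin\psi$ and $b=\sin\psi_*$, with angles in $[-\pi/2,\pi/2]$. Then

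$$\frac{(b-u)\cos\varphi}{1-tu}\le\psi_*-\psi.$$

For $u\le0$, this holds because the denominator is at least 1. For $u>0$, it follows from $b-u\le(\psi_*-\psi)\cos\psi$ and $1-tu\ge\cos\varphi\cos\psi$.

Each interval has length $\pi/J$ in $\varphi$, and the total increase of $\psi$ is at most $\pi$. Summing gives $W_q^q(F,G)\le W_1(F,G)\le\pi^2/J$. $\square$
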